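\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the PAC-Bayesian Bounds\\ For Lifelong Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the two PAC-Bayesian bounds of Flynn, Reeb, Kandemir and Peters for lifelong learning of multi-armed bandit tasks. To each task we attach one non-negative random variable whose conditional mean is at most one. Both bounds follow by multiplying these variables and using Markov's inequality once. The argument needs no union bound, no joint distribution over priors and actions, and no chain rule for the KL divergence. It also removes two logarithmic terms from each bound.
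\end{abstract}

\section{Introduction}

A lifelong learner meets tasks in sequence and carries what it learns from one to the next. In Baxter's model \cite{baxter}, the tasks come from a common unknown environment, and what is carried over is an inductive bias. Pentina and Lampert \cite{pentina} took this bias to be a prior, and used PAC-Bayesian analysis to bound how well a learned prior will do on a new task.

Flynn, Reeb, Kandemir and Peters \cite{flynn} extended this analysis to tasks that are multi-armed bandit (MAB) problems. Here rewards are seen only for the chosen actions, and the choice of action may depend on all earlier data. Their main result is a lower bound on the reward in a new task, in a Bernstein version and a clipping version (Theorems 2 and 3 of \cite{flynn}).

Their proof is the only one of this result that we know. With $n$ tasks of $m$ rounds each, it first establishes a PAC-Bayesian bound for the environment. Then, for each of the $m$ rounds, it establishes another on the space of tuples formed by a prior and $n$ actions. The KL divergences on that space are expanded by the chain rule, and the $m+1$ statements are joined by union bounds. The within-task part is carried out twice, once for each version.

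We do the work inside a single task, with the prior held fixed. There, a deterministic inequality bounds the penalised estimation errors of all $m$ posteriors by the same quantity, and convexity merges this error with the randomness of the task. Tasks are combined, and the hyperposterior introduced, only in the last few lines. The individual tools are standard and are credited in Sect.\ \ref{sec:related}. The saving comes from the order in which they are used.

This paper makes two contributions:
\begin{enumerate}
\item We prove both bounds of \cite{flynn} by one argument, starting from Jensen's inequality, Markov's inequality and Taylor's formula.
\item The same argument replaces their confidence terms $\ln(2/\delta)$ and $\ln(2m/\delta)$ by $\ln(1/\delta)$, and leaves every other term unchanged.
\end{enumerate}

\section{PAC-Bayesian Bounds}

A PAC-Bayesian bound combines a change of measure with a bound on an exponential moment. Both facts below are classical, and we include their proofs so that the whole argument is on the page. The first is due to Donsker and Varadhan \cite{dv}.

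\begin{lemma}
\label{lem:change}
Let $q$ and $p$ be distributions on the same space, and let $f$ be measurable and bounded above, with the value $-\infty$ allowed. Then
\[
\E_q[f] - \KL(q\|p) \leq \ln \E_p[e^f].
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite, so $h = dq/dp$ exists. By Jensen's inequality, the left side is $\E_q[\ln(e^f/h)] \leq \ln\E_q[e^f/h] \leq \ln \E_p[e^f]$.
\end{proof}

The second contains the moment bounds of Hoeffding and Bernstein type; see \cite[Chapter 2]{blm} for the method.

\begin{lemma}
\label{lem:moment}
Let $Y \in [0,w]$ be a random variable with $\E[Y] \leq R \leq 1$, and let $\psi(t) = \ln\E[e^{t(Y-R)}]$. For every $t > 0$, we have $\psi(t) \leq t^2w^2/8$. If $tw \leq 1$, we also have $\psi(t) \leq (e-2)t^2w$.
\end{lemma}

\begin{proof}
Since $\psi(0) = 0$ and $\psi'(0) \leq 0$, Taylor's formula gives $\psi(t) \leq t^2\int_0^1(1-u)\psi''(ut)\,du$. For $s \geq 0$, $\psi''(s)$ is the variance of $Y$ when its law is reweighted by $e^{sY}/\E[e^{sY}]$. This variance is at most $w^2/4$, because $|Y - w/2| \leq w/2$. It is also at most $\E[Y^2e^{sY}] \leq we^{sw}$. The two claims follow from $\int_0^1(1-u)\,du = 1/2$ and $\int_0^1(1-u)e^u\,du = e-2$.
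\end{proof}

\section{PAC-Bayesian Bounds for Lifelong Multi-Armed Bandits}

\subsection{Problem Setup}

The setting is that of \cite{flynn}. The action set $\mathcal{A}$ is finite. Task $T_i$ is drawn from a fixed environment, independently of the past. It assigns to each action $a$ a reward distribution $\rho_i(\cdot|a)$ on $[0,1]$ with mean $R_i(a)$. In round $j = 1, \dots, m$ of this task, we observe
\[
a_{ij} \sim b_{ij}, \qquad r_{ij} \sim \rho_i(\cdot|a_{ij}).
\]
These pairs form the data set $D_i$, and the first $j$ of them form $D_i^{:j}$. The behaviour policy $b_{ij}$ is any function of $D_1, \dots, D_{i-1}, D_i^{:j-1}$. Let $b_{\min}$ be the smallest value of $b_{ij}(a)$ over $i \leq n$, $j \leq m$ and $a \in \mathcal{A}$. The importance-weighted estimate of $R_i(a)$ and its clipped version, with parameter $\tau > 0$, are
\[
\widehat{R}_i(a) = \frac{1}{m}\sum_{j=1}^{m}\frac{r_{ij}\mathbb{I}\{a_{ij} = a\}}{b_{ij}(a_{ij})}, \qquad
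\widehat{R}_i^{\tau}(a) = \frac{1}{m}\sum_{j=1}^{m}\min\left(\frac{1}{b_{ij}(a_{ij})}, 1+\tau\right)r_{ij}\mathbb{I}\{a_{ij} = a\}.
\]
For a function $f$ and a distribution $Q$ on $\mathcal{A}$, we write $f(Q) = \sum_a Q(a)f(a)$. All maps are assumed measurable.

A deterministic base learning algorithm $A$ maps a data set and a prior $P$ on $\mathcal{A}$ to a posterior on $\mathcal{A}$. Its posteriors in task $i$, and their average reward, are
\[
Q_{ij}^P = A(D_i^{:j-1}, P), \qquad F_i(P) = \frac{1}{m}\sum_{j=1}^{m}R_i(Q_{ij}^P) \in [0,1].
\]
Let $\E_i$ denote expectation given $D_1, \dots, D_{i-1}$. With $P$ held fixed, the marginal and conditional means of $F_i(P)$ are
\[
\bar{F}_i(P) = \E[F_i(P)], \qquad \mu_i(P) = \E_i[F_i(P)].
\]
The hyperprior $\cP$ and the hyperposterior $\cQ$ are distributions over priors, and only $\cQ$ may depend on the data. The marginal transfer reward and the empirical multi-task reward are
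\[
\cR(\cQ) = \E_{P \sim \cQ}\big[\bar{F}_{n+1}(P)\big], \qquad
\widehat{\cR}(\cQ) = \E_{P \sim \cQ}\bigg[\frac{1}{nm}\sum_{i=1}^{n}\sum_{j=1}^{m}\widehat{R}_i(Q_{ij}^P)\bigg].
\]
Putting $\widehat{R}_i^{\tau}$ in place of $\widehat{R}_i$ defines $\widehat{\cR}_{\tau}(\cQ)$.

\subsection{Simplifying Assumptions}

The bounds of \cite{flynn} have one hypothesis, which says that later tasks are no worse on average. For every prior $P$, all $1 \leq j \leq m$ and all $i < i'$,
\begin{equation}
\E\big[R_{i}(A(D_{i}^{:j}, P))\big] \leq \E\big[R_{i'}(A(D_{i'}^{:j}, P))\big]. \label{eqn:assump}
\end{equation}
The dependence between tasks is paid for by the term\footnote{The display defining $c_n$ in Lemma 3 of \cite{flynn} has the index $n$ inside the sums over $i$. This is a misprint: the proof there uses the index $i$, as we do. Appendix \ref{app:index} shows that both bounds would be false with the index $n$.}
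\[
c_n = \sup_P \frac{1}{n}\sum_{i=1}^{n}\big(\mu_i(P) - \bar{F}_i(P)\big).
\]
For $j = 0$, (\ref{eqn:assump}) is an equality, because the tasks are identically distributed. Averaging over $j = 0, \dots, m-1$ gives $\bar{F}_i \leq \bar{F}_{n+1}$ for $i \leq n$. Hence, for every $P$,
\begin{equation}
\frac{1}{n}\sum_{i=1}^{n}\mu_i(P) \leq \bar{F}_{n+1}(P) + c_n. \label{eqn:drift}
\end{equation}
The second assumption in \cite{flynn} concerns the decay of $c_n$. It is not a hypothesis of their theorems, and we do not use it.

\subsection{Main Results}

Fix $\lambda_1, \lambda_2 > 0$, and set
\[
t = \frac{\lambda_2}{m}, \qquad \alpha = \frac{\lambda_1}{n}, \qquad \frac{1}{\gamma} = \frac{1}{\alpha} + \frac{1}{\lambda_2}.
\]
The Bernstein bound (B) and the clipping bound (C) differ only in a choice of weights $w_{ij}$ and corrections $v_{ij}$. With $1/0 = \infty$, these are
\begin{align*}
\text{(B)} \qquad w_{ij}(a) &= \min\big(1/b_{ij}(a),\, 1/t\big), & v_{ij}(a) &= (e-2)\,t\,w_{ij}(a),\\
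\text{(C)} \qquad w_{ij}(a) &= \min\big(1/b_{ij}(a),\, 1+\tau\big), & v_{ij}(a) &= t(1+\tau)^2/8.
\end{align*}
In either case, let $Y_{ij}(a) = w_{ij}(a)r_{ij}\mathbb{I}\{a_{ij} = a\}$. Define a corrected reward estimate, and a score for the prior $P$ in task $i$, by
\[
L_i(a) = \frac{1}{m}\sum_{j=1}^{m}\big(Y_{ij}(a) - v_{ij}(a)\big), \qquad
G_i(P) = \frac{1}{m}\sum_{j=1}^{m}\left(L_i(Q_{ij}^P) - \frac{1}{\lambda_2}\KL(Q_{ij}^P\|P)\right).
\]
The score is bounded above and may equal $-\infty$. The next lemma concerns one task and one prior.

\begin{lemma}
\label{lem:task}
For every $i$ and every fixed $P$, the variable $Z_i(P) = e^{\gamma(G_i(P) - \mu_i(P) - \alpha/8)}$ satisfies $\E_i[Z_i(P)] \leq 1$.
\end{lemma}

\begin{proof}
Fix $a$, and condition on $T_i$ and on all data before round $j$ of task $i$. Then $w_{ij}(a)$, $v_{ij}(a)$ and $R_i(a)$ are constants, and $Y_{ij}(a) \in [0, w_{ij}(a)]$ has mean $w_{ij}(a)b_{ij}(a)R_i(a) \leq R_i(a)$. In case (B), also $tw_{ij}(a) \leq 1$. By Lemma \ref{lem:moment}, $e^{t(Y_{ij}(a) - v_{ij}(a) - R_i(a))}$ has conditional mean at most $1$. Multiplying over $j$ and using the tower property,
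\begin{equation}
\E_i\big[e^{\lambda_2(L_i(a) - R_i(a))}\big] \leq 1. \label{eqn:arm}
\end{equation}
Next, apply Lemma \ref{lem:change} with $f = \lambda_2(L_i - R_i)$, $q = Q_{ij}^P$ and $p = P$. Its right side does not depend on $j$. Averaging over $j$ gives, for every outcome,
\begin{equation}
\lambda_2\big(G_i(P) - F_i(P)\big) \leq \ln\sum_{a \in \mathcal{A}}P(a)e^{\lambda_2(L_i(a) - R_i(a))}. \label{eqn:rounds}
\end{equation}
Finally, since $\gamma/\lambda_2 + \gamma/\alpha = 1$ and the exponential is convex,
\begin{equation}
Z_i(P) \leq \frac{\gamma}{\lambda_2}\,e^{\lambda_2(G_i(P) - F_i(P))} + \frac{\gamma}{\alpha}\,e^{\alpha(F_i(P) - \mu_i(P) - \alpha/8)}. \label{eqn:convex}
\end{equation}
Under $\E_i$, the first exponential has mean at most $1$ by (\ref{eqn:rounds}) and (\ref{eqn:arm}). So does the second, by Lemma \ref{lem:moment} with $Y = F_i(P)$, $w = 1$ and $R = \mu_i(P)$.
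\end{proof}

Multiplying over tasks gives the two bounds.

\begin{theorem}
\label{thm:main}
Assume (\ref{eqn:assump}). Fix a hyperprior $\cP$, numbers $\lambda_1, \lambda_2, \tau > 0$ and $\delta \in (0,1]$, and let
\begin{align*}
\Delta(\cQ) &= \left(\frac{1}{\lambda_1} + \frac{1}{n\lambda_2}\right)\big(\KL(\cQ\|\cP) + \ln(1/\delta)\big)\\
&\quad + \frac{1}{nm\lambda_2}\E_{P \sim \cQ}\bigg[\sum_{i=1}^{n}\sum_{j=1}^{m}\KL(Q_{ij}^P\|P)\bigg] + c_n + \frac{\lambda_1}{8n}.
\end{align*}
Each of the following statements holds with probability at least $1-\delta$, for all hyperposteriors $\cQ$ at once:
\begin{align*}
\mathrm{(B)} \qquad \cR(\cQ) &\geq \widehat{\cR}(\cQ) - \frac{\lambda_2(e-2)}{b_{\min}m} - \Delta(\cQ) \qquad \text{whenever } \lambda_2 \leq mb_{\min},\\
\mathrm{(C)} \qquad \cR(\cQ) &\geq \widehat{\cR}_{\tau}(\cQ) - \frac{\lambda_2(1+\tau)^2}{8m} - \Delta(\cQ).
\end{align*}
\end{theorem}

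\begin{proof}
For fixed $P$, $Z_i(P)$ is a function of $D_1, \dots, D_i$. Lemma \ref{lem:task} and the tower property therefore give $\E[\prod_{i=1}^{n} Z_i(P)] \leq 1$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
\E_{P \sim \cP}\bigg[\prod_{i=1}^{n}Z_i(P)\bigg] \leq \frac{1}{\delta}.
\]
On this event, Lemma \ref{lem:change} with $f = \sum_i \ln Z_i$ shows that every $\cQ$ satisfies
\[
\E_{P \sim \cQ}\bigg[\frac{1}{n}\sum_{i=1}^{n}\big(G_i(P) - \mu_i(P)\big)\bigg] \leq \frac{\alpha}{8} + \frac{\KL(\cQ\|\cP) + \ln(1/\delta)}{n\gamma}.
\]
Since $1/(n\gamma) = 1/\lambda_1 + 1/(n\lambda_2)$, inequality (\ref{eqn:drift}) and the definition of $G_i$ turn this into
\[
\cR(\cQ) \geq \E_{P \sim \cQ}\bigg[\frac{1}{nm}\sum_{i=1}^{n}\sum_{j=1}^{m}L_i(Q_{ij}^P)\bigg] - \Delta(\cQ).
\]
In case (C), $L_i = \widehat{R}_i^{\tau} - t(1+\tau)^2/8$. In case (B), $t \leq b_{\min}$ implies $w_{ij}(a) = 1/b_{ij}(a) \leq 1/b_{\min}$, so $L_i \geq \widehat{R}_i - (e-2)t/b_{\min}$. Substituting $t = \lambda_2/m$ completes the proof.
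\end{proof}

Theorems 2 and 3 of \cite{flynn} are statements (B) and (C) with the further positive amount
\[
\frac{\ln 2}{\lambda_1} + \frac{\ln(2m)}{n\lambda_2}
\]
subtracted from the right side. They therefore follow from Theorem \ref{thm:main} over their whole range of parameters. (Their Bernstein bound also lists the endpoint $\lambda_2 = 0$, where it is vacuous.) The extra amount is the price of their union bounds. Inequality (\ref{eqn:rounds}) takes the place of the union over rounds, and inequality (\ref{eqn:convex}) takes the place of the union over the two levels.

Because the behaviour policies depend on the data, $b_{\min}$ is in general random. The cap $1/t$ in case (B) deals with this: Lemma \ref{lem:task} holds whatever the policies are, and the condition $\lambda_2 \leq mb_{\min}$ is needed only on the observed run.

\section{Related Work}
\label{sec:related}

The setting and, up to the confidence terms, the statement of Theorem \ref{thm:main} are due to Flynn et al.\ \cite{flynn}. The exponential bound (\ref{eqn:arm}) for a single action follows the martingale treatment of importance-weighted rewards by Seldin et al.\ \cite{seldin}, on which \cite{flynn} also builds.

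The plan of proving one bound for the environment and another for all observed tasks jointly comes from \cite{pentina}, and is still used in later work such as \cite{zakerinia}. For supervised tasks with independent data sets, Rothfuss et al.\ \cite{rothfuss} and Rezazadeh \cite{rezazadeh} already apply Markov's inequality only once. They keep a separate change of measure from the hyperposterior at each level, and then have to control a product of two moment generating functions.

Riou, Alquier and Ch\'erief-Abdellatif \cite{riou} use a KL-penalised empirical risk as the loss of a prior, as we use $G_i$. They and \cite{rothfuss} also use the log-partition formula for Gibbs posteriors, which is the equality case of Lemma \ref{lem:change}. In (\ref{eqn:rounds}), a log-partition function serves instead as a common upper bound for the $m$ posteriors of an arbitrary algorithm.

Keeping a PAC-Bayesian inequality in exponential form, and passing to probabilities only at the end, is an idea found in Zhang \cite{zhang} and developed by Gr\"unwald, P\'erez-Ortiz and Mhammedi \cite{esi}. Step (\ref{eqn:convex}) is an instance of their transitivity rule \cite[Proposition 7 and Corollary 9]{esi}, which they prove by H\"older's inequality and which they note improves on a union bound. The passage from Lemma \ref{lem:task} to Theorem \ref{thm:main} is the standard route from a non-negative supermartingale to a PAC-Bayesian bound, set out in general by Chugg, Wang and Ramdas \cite{chugg}. That route takes the supermartingale as given, and Lemma \ref{lem:task} supplies it.

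\section{Conclusion}

We derived the Bernstein and clipping bounds for lifelong MAB problems from one inequality about a single task and a single prior. The proof treats both bounds together and gives slightly better constants.

The limitations noted in \cite{flynn} remain. Importance weighting can have high variance, and $c_n$ cannot be computed from the data. On the first point, the reward estimate enters Lemma \ref{lem:task} only through (\ref{eqn:arm}), so a different bounded estimate can be analysed by checking that one inequality. On the second, the example in Appendix \ref{app:index} shows that $c_n$ cannot simply be dropped under assumption (\ref{eqn:assump}).

\begin{thebibliography}{99}

\bibitem{baxter}
J.~Baxter.
\newblock A model of inductive bias learning.
\newblock {\em Journal of Artificial Intelligence Research}, 12:149--198, 2000.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
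\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{chugg}
B.~Chugg, H.~Wang, and A.~Ramdas.
\newblock A unified recipe for deriving (time-uniform) PAC-Bayes bounds.
\newblock {\em Journal of Machine Learning Research}, 24, 2023. arXiv:2302.03421.

\bibitem{dv}
M.~D. Donsker and S.~R.~S. Varadhan.
\newblock Asymptotic evaluation of certain Markov process expectations for large time, I.
\newblock {\em Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.

\bibitem{flynn}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
\newblock PAC-Bayesian lifelong learning for multi-armed bandits.
\newblock arXiv:2203.03303, 2022.

\bibitem{esi}
P.~D. Gr\"unwald, M.~F. P\'erez-Ortiz, and Z.~Mhammedi.
\newblock Exponential stochastic inequality.
\newblock arXiv:2304.14217, 2023.

\bibitem{pentina}
A.~Pentina and C.~H. Lampert.
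\newblock A PAC-Bayesian bound for lifelong learning.
\newblock In {\em International Conference on Machine Learning}, pages 991--999, 2014.

\bibitem{rezazadeh}
A.~Rezazadeh.
\newblock A general framework for PAC-Bayes bounds for meta-learning.
\newblock arXiv:2206.05454, 2022.

\bibitem{riou}
C.~Riou, P.~Alquier, and B.-E. Ch\'erief-Abdellatif.
\newblock Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes.
\newblock arXiv:2302.11709, 2023.

\bibitem{rothfuss}
J.~Rothfuss, V.~Fortuin, M.~Josifoski, and A.~Krause.
\newblock PACOH: Bayes-optimal meta-learning with PAC-guarantees.
\newblock In {\em International Conference on Machine Learning}, pages 9116--9126, 2021.

\bibitem{seldin}
Y.~Seldin, N.~Cesa-Bianchi, P.~Auer, F.~Laviolette, and J.~Shawe-Taylor.
\newblock PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits.
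\newblock {\em JMLR Workshop and Conference Proceedings}, 26:98--111, 2012.

\bibitem{zakerinia}
H.~Zakerinia, A.~Behjati, and C.~H. Lampert.
\newblock More flexible PAC-Bayesian meta-learning by learning learning algorithms.
\newblock In {\em International Conference on Machine Learning}, 2024. arXiv:2402.04054.

\bibitem{zhang}
T.~Zhang.
\newblock Information-theoretic upper and lower bounds for statistical estimation.
\newblock {\em IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.

\end{thebibliography}

\appendix

\section{Additional Proofs}

\subsection{The Index in the Definition of $c_n$}
\label{app:index}

This appendix is not needed for Theorem \ref{thm:main}. Read literally, the display in Lemma 3 of \cite{flynn} defines $c_n' = \sup_P(\mu_n(P) - \bar{F}_n(P))$. We give an example in which $c_n' = 0$ and both bounds of \cite{flynn} fail if $c_n$ is replaced by $0$.

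Let $\mathcal{A} = \{0,1\}$, and let action $a$ pay reward $a$ in every task. Let $A(D,P)$ be the point mass at the first action in $D$, or $P$ if $D$ is empty. Let $\cP = \cQ$ be the point mass at the uniform prior. All behaviour policies are uniform, except that for $2 \leq i \leq n-1$ the policy $b_{i1}$ gives probability $3/4$ to the action $a_{11}$. Each $a_{i1}$ is marginally uniform, so (\ref{eqn:assump}) holds with equality and $\cR(\cQ) = 1/2$. The data set $D_n$ is independent of the earlier ones, so $c_n' = 0$.

Take $m = n \geq 16$, $\lambda_1 = \lambda_2 = \sqrt{n}$, $\tau = 3$ and $\delta = 1/4$. Then $b_{\min} = 1/4$, $\lambda_2 \leq mb_{\min}$ and $\widehat{\cR}_{\tau} = \widehat{\cR}$. Every KL divergence in the bounds is at most $\ln 2$, so all the subtracted terms tend to $0$ as $n \to \infty$.

Each error $\widehat{R}_i(a) - a$ is an average of $m$ martingale differences of variance at most $3$. Also, $Q_{ij}^P$ is the point mass at $a_{i1}$ for $j \geq 2$. Hence $\widehat{\cR}(\cQ) - \frac{1}{n}\sum_{i=1}^{n} a_{i1} \to 0$ in probability. Given the event $a_{11} = 1$, which has probability $1/2$, the law of large numbers now shows that $\widehat{\cR}(\cQ) \to 3/4 > \cR(\cQ)$ in probability. So both bounds fail with probability at least $1/2 - o(1)$, which exceeds $\delta$ for large $n$.

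\end{document}
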